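\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{KL}}

\begin{document}
\title{A Short Proof, and a Correction, of the Feedback Error Exponent Bound for Channels With States and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burnashev's exponent gives the reliability of variable-length feedback codes on memoryless channels. Heidari, Anastasopoulos and Pradhan proposed an upper bound of the same shape for finite-alphabet channels whose hidden state follows an arbitrary known law. It is expressed through directed information and directed relative entropy. This paper gives a short proof of the bound from Fano's inequality and Bayes' rule. The statement needs one correction: both directed quantities must involve the whole input history. So defined, the bound holds at every positive rate if the transition probabilities are positive, as the original argument assumes. A change of prior extends it to all channels, at every positive rate but at most one, and this exception can occur. The printed version uses only the current input. The same proof establishes it whenever the current input and the past outputs determine the law of the next output. Two binary examples show that it is false in general.
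\end{abstract}

\section{Introduction}
Feedback leaves the capacity of a discrete memoryless channel (DMC) unchanged \cite{Shannon}, but it lets the error probability decay much faster when the transmission time may depend on the outputs. For such variable-length codes (VLCs), Burnashev \cite{Burnashev} showed that the best error exponent at a rate $R$ below the capacity $C$ is
\begin{equation}\label{eq:burnashev}
E(R)=C_1\Big(1-\frac RC\Big),
\end{equation}
where $C_1$ is the largest relative entropy between the output distributions of two input symbols.

It is natural to ask how much of \eqref{eq:burnashev} survives when the channel has memory. Como, Y\"uksel and Tatikonda \cite{Como} obtained an exact analogue for ergodic Markov channels whose state is seen at both ends. Heidari, Anastasopoulos and Pradhan \cite{HAP} considered a hidden state that need be neither Markov nor ergodic. Their main theorem bounds $E(R)$ by the supremum of $D(1-R/I)$, where $I$ is the directed information per channel use in a first phase and $D$ is a directed relative entropy per channel use in a second. Their argument follows the posterior entropy of the message through three regimes. It uses a submartingale on a pruned time axis, a long estimate of the drift of the logarithm of the entropy, and a maximal inequality.

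This paper makes two contributions. The first is a short proof. We wait until some message is likely and then follow a single number, the posterior probability $q_t$ that this message is wrong. Fano's inequality accounts for the wait. After it, Bayes' rule shows that the expected decrease of $\log q_t$ is exactly a relative entropy. If $q_t$ climbs to $1/2$, which is unlikely, we stop counting, so fluctuations need no analysis.

The second contribution is to settle the statement. The directed quantities of \cite{HAP} are printed with the current input $X_t$, whereas Massey's definition \cite{Massey} has the history $X^t$. We prove the bound with $X^t$. We also prove it with $X_t$ when $(X_t,Y^{t-1})$ determines the law of the next output, a property used implicitly in \cite{HAP}. Without this property neither quantity can be left as printed. Our bounds hold at all positive rates for channels with positive transition probabilities, which is the case treated by the argument of \cite{HAP}. For other channels they hold at all positive rates but at most one.

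The closest earlier proof is the converse for DMCs of Berlin, Nakibo\u{g}lu, Rimoldi and Telatar \cite{Berlin}, which mirrors the two-phase scheme of Yamamoto and Itoh \cite{YI} and was extended in \cite{Como}. From \cite{Berlin} we take the first stopping time, the use of Fano's inequality there, and the bound on the overshoot for positive channels. For the second phase, \cite{Berlin} partitions the message set and proves a lower bound for sequential binary tests. That bound uses relative entropies in both directions, while $D$ allows only the direction that starts from the most likely input. Our Lemma~\ref{lem:confirm} needs neither the partition nor the testing bound.

Several other ingredients have precedents. Logarithmic drift goes back to \cite{Burnashev} and is used between two stopping times in \cite{NG}. The unconditional output law is compared with the law given a set of messages in \cite{NGZC}. The output law given that one message is wrong appears in the extrinsic Jensen--Shannon divergence of \cite{NJW}, which Yavas \cite{Yavas} recently combined with R\'enyi entropy to obtain a second-order converse for DMCs. Our treatment of zero transition probabilities adapts the random-coding analysis of threshold decoding, as in \cite{PPV}. Related results for channels with memory include exponent bounds for unifilar channels \cite{AW} and the feedback capacity with fixed-length codes \cite{TM}.

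\section{Problem Formulation and Definitions}
Logarithms are to base $2$, and $h_b$ is the binary entropy function. The input, output and state alphabets $\mathcal X,\CY,\mathcal S$ are finite. At time $t$ the state is drawn from $P_{t,S}(s_t|s^{t-1},x^{t-1})$ and the output from $Q(y_t|x_t,s_t)$. These laws are arbitrary and known, and neither terminal observes the state. We call the channel \emph{positive} if
\[
\lambda:=\min_{x,s,y}Q(y|x,s)>0 .
\]
All stopping times refer to the filtration $\CF_t=\sigma(Y^t)$ and are at least $1$.

\begin{definition}
An $(M,N)$-VLC consists of encoding maps $X_t=e_t(W,Y^{t-1})$ for a message $W\in[1:M]$, a stopping time $T\le N$, and a decision $\hat W$ that is a function of $Y^T$. With $W$ uniform, its rate is $(\log M)/\EE[T]$ and its error probability is $P_e=\PP\{\hat W\ne W\}$.
\end{definition}

\begin{definition}
The feedback capacity $C_F$ is the supremum of the numbers $R$ for which some sequence of VLCs has $P_e\to0$ and $\limsup\,(\log M)/\EE[T]\ge R$.
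\end{definition}

\begin{definition}\label{def:exp}
For $R>0$, the error exponent $E(R)$ is the supremum of $\liminf\,(-\log P_e)/\EE[T]$ over all sequences of VLCs with $M\to\infty$ and $\limsup\,(\log M)/\EE[T]\ge R$.\footnote{The definition in \cite{HAP} has $\limsup M=\infty$, and the proof there uses $M\to\infty$. It also requires $N$ to be at most polynomial in $\log M$, which we do not.}
\end{definition}

\section{Main Results}
Let $\CP^N$ be the set of distributions of $(X^N,S^N,Y^N)$ of the form
\[
\prod_{t=1}^N P_{t,X}(x_t|x^{t-1},y^{t-1})\,P_{t,S}(s_t|s^{t-1},x^{t-1})\,Q(y_t|x_t,s_t).
\]
Given $P^N\in\CP^N$, let $J_t=I(X^t;Y_t|\CF_{t-1})$ be the mutual information evaluated at the observed history $Y^{t-1}$. The directed information up to a stopping time $T\le N$ is
\begin{equation}\label{eq:DI}
I(X^T\to Y^T)=\EE\Big[\sum_{t=1}^TJ_t\Big].
\end{equation}
With this definition, the capacity bound of \cite{HAP} is a by-product of our first lemma (Appendix~\ref{app:cap}).

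\begin{theorem}\label{thm:cap}
Every channel satisfies
\[
C_F\le\sup_{N}\ \sup_{P^N\in\CP^N}\ \sup_{T\le N}\ \frac{I(X^T\to Y^T)}{\EE[T]} .
\]
\end{theorem}

\subsection{Upper Bound on the Error Exponent}
Write $\bar Q_t=P_{Y_t|X^t,Y^{t-1}}$. Each $\bar Q_t(\cdot|x^t,y^{t-1})$ is a mixture of the distributions $Q(\cdot|x_t,s)$, $s\in\mathcal S$. Let $X_*^t$ be a maximum a posteriori (MAP) estimate of $X^t$ from $Y^{t-1}$, and put
\begin{equation}\label{eq:Dt}
D_t=\max_{x^t}\KL\Big(\bar Q_t(\cdot|X_*^t,Y^{t-1})\,\Big\|\,\bar Q_t(\cdot|x^t,Y^{t-1})\Big),
\end{equation}
where $x^t$ ranges over the inputs of positive probability given $Y^{t-1}$. The directed relative entropy between stopping times $T_1\le T_2$ is
\[
D(X_{T_1+1}^{T_2}\to Y_{T_1+1}^{T_2})=\EE\Big[\sum_{t=T_1+1}^{T_2}D_t\Big].
\]
Set
\[
I=\frac{I(X^{T_1}\to Y^{T_1})}{\EE[T_1]},\qquad
D=\frac{D(X_{T_1+1}^{T_2}\to Y_{T_1+1}^{T_2})}{\EE[T_2-T_1]},
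\]
and
\begin{equation}\label{eq:F}
F(R)=\sup_N\ \sup_{P^N\in\CP^N}\ \sup_{T_1\le T_2\le N}\ D\Big(1-\frac RI\Big).
\end{equation}
Since exponents are nonnegative, a term with $I\le R$ or $\EE[T_2-T_1]=0$ counts as zero.

\begin{theorem}\label{thm:main}
If the channel is positive, then
\[
E(R)\le F(R)\qquad\text{for every }R>0 .
\]
For an arbitrary channel, the same bound holds for every $R>0$ except possibly $R_0=\inf\{r>0:F(r)<\infty\}$.
\end{theorem}

For a positive DMC we have $I\le C$ and $D\le C_1$, so the theorem contains the converse half of \eqref{eq:burnashev}.

\begin{remark}\label{rem:printed}
Theorem~\ref{thm:main} is \cite[Theorem~2]{HAP}, subject to the following three points. Details are in Appendix~\ref{app:printed}.
\begin{enumerate}
\item In \cite{HAP}, $J_t$ and $D_t$ are written with $X_t$ in place of $X^t$. Our proof uses two facts about $X^t$: it is a function of $(W,Y^{t-1})$, and given $Y^{t-1}$ the output $Y_t$ depends on $W$ only through it. If $\bar Q_t$ does not depend on $x^{t-1}$, then $X_t$ has both properties, and the proof gives the printed version word for word. The second property of $X_t$ is taken for granted in the proof of \cite[Lemma~2]{HAP}. Without it, using $X_t$ in either $J_t$ or $D_t$ can make the bound false, even for positive channels (Examples~\ref{ex:I} and~\ref{ex:D}).
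\item Positivity is absent from the statement in \cite{HAP}, but enters its proof through \cite[Remark~1]{HAP}. Without positivity the bound can fail at $R_0$ (Example~\ref{ex:R0}).
\item The maximum in \eqref{eq:Dt} is taken at each history, as in \cite[Lemmas~3 and~4]{HAP} and the final bound derived from them. The display preceding \cite[Theorem~2]{HAP} puts it outside the sum. For the codes considered there, our proof covers that reading too.
\end{enumerate}
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Fix a VLC. The first two lemmas allow any prior on $W$; for positive channels we need only the uniform one. In the joint law of $(W,X^N,S^N,Y^N)$, the channel factors do not involve the message. Hence the code induces a distribution in $\CP^N$, and the law of $Y_t$ given $(W,Y^{t-1})$ is $\bar Q_t(\cdot|X^t,Y^{t-1})$. Let
\[
\pi_t(w)=\PP\{W=w|\CF_t\},\qquad \rho_t=1-\max_w\pi_t(w).
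\]
The MAP decision is optimal, so $\EE[\rho_T]\le P_e$.

Suppose that $P_e\le\epsilon$, where $0<\epsilon\le\delta<1/5$. The first phase ends at
\[
T_1=\min\{t\ge1:\ \rho_t\le\delta\ \text{ or }\ t=T\}.
\]
Let $V$ be the MAP message at time $T_1$. Since $\rho_{T_1}\le\delta+\rho_T$,
\begin{equation}\label{eq:V}
\PP\{V\ne W\}=\EE[\rho_{T_1}]\le2\delta .
\end{equation}
The first lemma is the standard Fano bound.

\begin{lemma}\label{lem:fano}
Let $\tau\le N$ be a stopping time. If some function of $Y^\tau$ differs from $W$ with probability $\alpha$, then
\[
I(X^\tau\to Y^\tau)\ge H(W)-\alpha\log M-h_b(\alpha).
\]
\end{lemma}
\begin{IEEEproof}
Let $H_t$ be the entropy of $\pi_t$. Given $Y^{t-1}$, the input $X^t$ is a function of $W$, and $Y_t$ depends on $W$ only through $X^t$. Thus $J_t=I(W;Y_t|\CF_{t-1})=\EE[H_{t-1}-H_t|\CF_{t-1}]$. As $\{t\le\tau\}\in\CF_{t-1}$, summing gives $I(X^\tau\to Y^\tau)=H(W)-H(W|Y^\tau)$. Now apply Fano's inequality.
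\end{IEEEproof}

The second lemma measures the cost of confirming $V$.

\begin{lemma}\label{lem:confirm}
Let $0<\gamma\le1$ and $G=\{\rho_{T_1}\ge\gamma\}$. There is a stopping time $T_2$ with $T_1\le T_2\le T$ such that
\[
D(X_{T_1+1}^{T_2}\to Y_{T_1+1}^{T_2})\ge\big(\PP(G)-5\delta\big)\log\frac\delta\epsilon-\log\frac1\gamma .
\]
\end{lemma}
\begin{IEEEproof}
For $t\ge T_1$ put $q_t=1-\pi_t(V)$. On $G$ let
\[
T_2=\min\{t\ge T_1:\ q_t\ge1/2\ \text{ or }\ t=T\},
\]
and off $G$ let $T_2=T_1$. We may assume that the directed relative entropy is finite.

Fix a history $y^{t-1}$ of positive probability on which $T_1<t\le T_2$. Let $A$ and $B$ be the laws of $Y_t$ given this history and, respectively, $W=V$ and $W\ne V$. Given the history alone, $Y_t$ has law $P=(1-q_{t-1})A+q_{t-1}B$. Bayes' rule reads $q_t=q_{t-1}B(Y_t)/P(Y_t)$, so
\begin{equation}\label{eq:key}
\EE\Big[\log\frac{q_{t-1}}{q_t}\,\Big|\,y^{t-1}\Big]=\KL(P\|B)\le\KL(A\|B)\le D_t .
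\end{equation}
The first inequality is convexity in the first argument. For the second, $q_{t-1}<1/2$ forces the input of $V$ to be $X_*^t$, so $A=\bar Q_t(\cdot|X^t_*,y^{t-1})$. Also, $B$ is a mixture of the laws $\bar Q_t(\cdot|x^t,y^{t-1})$ in \eqref{eq:Dt}, so convexity in the second argument applies. Starting from $q_{T_1}\ge\gamma$, \eqref{eq:key} shows inductively that $q_t>0$ almost surely, so $B$ is always defined. Summing \eqref{eq:key} over $t$ and over the histories gives
\begin{equation}\label{eq:tel}
D(X_{T_1+1}^{T_2}\to Y_{T_1+1}^{T_2})\ge\EE\Big[\one_G\log\frac{q_{T_1}}{q_{T_2}}\Big]\ge\EE\Big[\one_G\log\frac1{q_{T_2}}\Big]-\log\frac1\gamma .
\end{equation}

We have $\EE[q_{T_2}]=\PP\{V\ne W\}\le2\delta$ and $\EE[\rho_T]\le\epsilon$. By Markov's inequality, outside an event of probability at most $4\delta+\delta$, both $q_{T_2}<1/2$ and $\rho_T\le\epsilon/\delta$. On $G$, the first of these means that $T_2=T$ and that $V$ is still the MAP message, whence $q_{T_2}=\rho_T\le\epsilon/\delta$. Insert this in \eqref{eq:tel}, using $q_{T_2}\le1$ elsewhere.
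\end{IEEEproof}

\subsection{Connection to the error exponent}
We may assume $E(R)>0$. Fix $0<r<R$, $0<\theta<E(R)$ and $0<\delta<1/5$. By Definition~\ref{def:exp} there is a sequence of codes with $M\to\infty$ whose mean lengths $n$ satisfy
\[
\log M\ge rn,\qquad P_e\le2^{-\theta n}.
\]
Here $n\to\infty$, because Lemma~\ref{lem:fano} with $\tau=T$ gives $n\log|\CY|\ge(1-2^{-\theta})\log M-1$. It remains to ensure that $\rho_{T_1}$ does not fall far below its threshold.

\begin{lemma}\label{lem:prior}
These codes can be given priors under which, as $n\to\infty$,
\[
H(W)\ge\log M-o(n),\qquad \EE[T]\le n+o(n),\qquad P_e\le2n\,2^{-\theta n},\qquad \PP\{\rho_{T_1}\ge n^{-5}\}\to1 .
\]
\end{lemma}
\begin{IEEEproof}
For a positive channel keep the uniform prior, so that only the last claim needs proof. Bayes' rule gives $\pi_t(w)\ge\lambda\pi_{t-1}(w)$ for every $w$. Hence $\rho_{T_1}\ge\lambda\rho_{T_1-1}\ge\lambda\delta$, where we use $\rho_0=1-1/M>\delta$ if $T_1=1$. Other channels are treated in Appendix~\ref{app:zeros}.
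\end{IEEEproof}

Use these priors. Lemma~\ref{lem:fano} with \eqref{eq:V}, and Lemma~\ref{lem:confirm} with $\epsilon=2n\,2^{-\theta n}$ and $\gamma=n^{-5}$, give
\[
I\cdot\EE[T_1]\ge(1-2\delta)rn-o(n),\qquad D\cdot\EE[T_2-T_1]\ge(1-5\delta)\theta n-o(n).
\]
Put $r'=(1-3\delta)r$. For large $n$ the first inequality yields $r'/I<\EE[T_1]/\EE[T]$. Since $T_2\le T$, the second then yields
\begin{equation}\label{eq:final}
F(r')\ge D\Big(1-\frac{r'}I\Big)\ge\frac{D\cdot\EE[T_2-T_1]}{\EE[T]}\ge(1-5\delta)\theta-o(1).
\end{equation}
Let $n\to\infty$, and then $\delta\downarrow0$, $r\uparrow R$ and $\theta\uparrow E(R)$. We obtain $E(R)\le\lim_{r\uparrow R}F(r)$.

Each term in \eqref{eq:F} is a convex nonincreasing function of $R$ with values in $[0,\infty]$, and hence so is $F$. Thus $F$ is infinite below $R_0$ and continuous above it, which gives $E(R)\le F(R)$ for $R\ne R_0$. For a positive channel, $D_t\le\log(1/\lambda)$, so $F$ is bounded and $R_0=0$. This proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

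\section*{Conclusion}
With the directed quantities defined through the input history, the bound of \cite{HAP} follows from Fano's inequality and the one-step estimate \eqref{eq:key}. It holds at every positive rate for positive channels, and at every positive rate but at most one in general. We make no claim that it is tight for channels with memory.

\appendices
\section{Proof of Theorem \ref{thm:cap}}\label{app:cap}
Lemma~\ref{lem:fano} with $\tau=T$ gives $(1-P_e)\log M\le I(X^T\to Y^T)+h_b(P_e)$. Divide by $\EE[T]\ge1$ and let $P_e\to0$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:prior} for Arbitrary Channels}\label{app:zeros}
We put most of the prior on a random subcode. The true message then becomes likely while the messages outside the subcode still keep $\rho_t$ away from zero.

Let $n$ be large and $m=\lceil M/n^3\rceil$. Since $M\ge2^{rn}$, we have $n^{-3}\le m/M\le2n^{-3}$ and $M-1>n^2$. Choose a uniformly random $m$-element set $\CC\subset[1:M]$ and use the prior
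\[
\nu(w)=\Big(1-\frac1n\Big)\frac{\one\{w\in\CC\}}m+\frac1{nM}.
\]
Then $1/(nM)\le\nu(w)\le1/m$, so $\nu$ has entropy at least $\log M-3\log n$.

Draw $\CC$, draw $W$ from $\nu$, and run the code. Averaged over $\CC$, the pair $(W,Y^N)$ has the same law as under the uniform prior. Let $u_t$ be the posterior for the uniform prior. The posterior for $\nu$ is proportional to $\nu(w)u_t(w)$, and $\rho_t$, $T_1$ and $V$ refer to it. The odds against the true message under the two priors are
\[
L_t=\sum_{w\ne W}\frac{u_t(w)}{u_t(W)},\qquad
L_t'=\sum_{w\ne W}\frac{\nu(w)u_t(w)}{\nu(W)u_t(W)}\ge n^{-4}L_t .
\]
Let $\sigma$ be the first $t$ with $L_t\le n^2$ or $t=T$. It is a function of $(W,Y^N)$, and $\sigma\ge1$ because $L_0=M-1$. Each of the following events has probability $O(1/n)$.

\emph{(a) $L_\sigma>n^2$.} Here $\sigma=T$ and $u_T(W)<1/2$. Given $Y^T$, the latter has probability at most $2(1-\max_wu_T(w))$, whose mean is at most $2\cdot2^{-\theta n}$.

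\emph{(b) $L_\sigma<1$.} Here $u_t(W)$ jumps from below $n^{-2}$ to above $1/2$ at some time $t\le T$. By Bayes' rule, the output $Y_t$ had probability less than $2n^{-2}$ given $Y^{t-1}$. The chance of seeing such an output by time $T$ is at most $\sum_{t\ge1}2n^{-2}|\CY|\,\PP\{T\ge t\}=2|\CY|/n$.

\emph{(c) $L_\sigma\le n^2$ and $L'_\sigma>\delta$.} We have $\PP\{W\notin\CC\}\le1/n$. Given $(W,Y^N)$ and $W\in\CC$, the set $\CC$ is uniform among those containing $W$. Then $\nu(W)\ge1/(2m)$, and every other $\nu(w)$ has conditional mean at most $1/M$. So $L'_\sigma$ has conditional mean at most $4n^{-3}L_\sigma$. By Markov's inequality, the event has probability at most $1/n+4/(\delta n)$.

Outside these events, $\rho_\sigma\le L'_\sigma\le\delta$, so $T_1\le\sigma$. Hence $L_{T_1}\ge1$ and $L'_{T_1}\ge n^{-4}$. If also $V=W$, then $\rho_{T_1}=L'_{T_1}/(1+L'_{T_1})\ge n^{-5}$. On the other hand, $\PP\{V\ne W,\ \rho_{T_1}<n^{-5}\}\le n^{-5}$, because $\rho_{T_1}=\PP\{V\ne W|\CC,Y^{T_1}\}$. Therefore $\PP\{\rho_{T_1}<n^{-5}\}=O(1/n)$, and the sum
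\[
\frac{\EE[T|\CC]}n+\frac{\PP\{\hat W\ne W|\CC\}}{n\,2^{-\theta n}}+\sqrt n\;\PP\{\rho_{T_1}<n^{-5}|\CC\}
\]
has mean $1+o(1)$. Fix a set $\CC$ for which the sum is at most its mean. Each of the three terms is then at most $1+o(1)$, which proves the lemma.\hfill$\blacksquare$

\section{Details for Remark \ref{rem:printed}}\label{app:printed}
All alphabets below are binary. BSC denotes the binary symmetric channel with crossover probability $p=0.05$, for which $C>0.71$ and $C_1=(1-2p)\log\frac{1-p}p>3.8$. We use two textbook facts \cite{CK}. At any rate below $C$, block codes achieve an exponentially small maximal error probability. By Stein's lemma, a bit repeated $\ell$ times can be tested so that one error probability is $o(1)$ and the other is $2^{-(C_1-o(1))\ell}$. All the codes below have $N$ polynomial in $\log M$, as \cite{HAP} requires.

\begin{example}[$J_t$ needs the input history]\label{ex:I}
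Let $S_1=0$ and $S_t=X_{t-1}$, and let $Y_t$ be $S_t$ sent through the BSC. This positive channel is a delayed BSC, so $E(0.6)>0$.

For any $P^N\in\CP^N$, put $j_t=I(X_t;Y_t|\CF_{t-1})$ and $h_t=H(X_t|\CF_t)$, both evaluated at the observed history, with $h_0=0$. Then $j_t\le1-\EE[h_t|\CF_{t-1}]$. By data processing, also $j_t\le H(S_t|\CF_{t-1})=h_{t-1}$. Adding the two bounds and summing over $t\le T_1$ gives
\[
2\,\EE\Big[\sum_{t=1}^{T_1}j_t\Big]\le\EE[T_1]-\EE[h_{T_1}]\le\EE[T_1].
\]
With $j_t$ in place of $J_t$ we would always have $I\le1/2$. The bound at $R=0.6$ would then be zero, whichever version of $D_t$ is used.
\end{example}

\begin{example}[$D_t$ needs the input history]\label{ex:D}
Let $S_1=0$. Input $0$ flips the state and produces a fair coin as output. Input $1$ keeps the state and outputs it through the BSC. This channel is positive. Given $Y^{t-1}$, the output is uniform if $X_t=0$, and Bernoulli with parameter in $[p,1-p]$ if $X_t=1$. The relative entropy between these laws, in either direction, is at most
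\[
\max\Big\{1,\ \frac12\log\frac1{4p(1-p)}\Big\}<1.2 .
\]
With $X_t$ in \eqref{eq:Dt}, the bound would be at most $1.2$, whichever version of $J_t$ is used.

However, the transmitter knows the state and can set it in one channel use, so it can run the scheme of \cite{YI}. In each round it sends a BSC codeword of length $k$ and rate $1/2$, spending two uses per symbol. It then sets the state to indicate whether the receiver's tentative decision is right, and sends $2k$ ones. The receiver applies Stein's test, and a rejection starts a new round, up to $k$ rounds in all. A round lasts $4k+1$ uses. It ends in rejection with probability at most $\eta_k=o(1)$, and in a wrong acceptance with probability at most $2^{-(C_1-o(1))2k}$. Hence
\[
\EE[T]=(4+o(1))k,\qquad P_e\le k\,2^{-(C_1-o(1))2k}+\eta_k^{\,k},
\]
and $E(1/8)\ge C_1/2>1.9$.
\end{example}

\begin{example}[The exceptional rate]\label{ex:R0}
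Let $Y_t=X_t\oplus S_t$, with independent states and $\PP\{S_t=1\}=2^{-t^3}$. Under either set of definitions, $D_t<\infty$ and $J_t<1$, so $F(1)=0$. Now skip $k$ channel uses and send $k^2$ uncoded bits. The rate tends to $1$, and $P_e\le\sum_{t>k}2^{-t^3}\le2^{-k^3}$. Thus $E(1)=\infty$.
\end{example}

\emph{The position of the maximum.} Suppose, as in \cite{HAP}, that $N$ is at most polynomial in $\log M$, and take the distribution and stopping times used in \eqref{eq:final}. Since $D$ is a weighted average of values of $D_t$, some history $y^{t-1}$ of positive probability with $T_1<t\le T_2$ has $D_t\ge D$. Let $y^s$ be its prefix at time $T_1$. There $V$ has posterior above $1/2$ and prior at most $n^3/M$, so $\PP\{Y^s=y^s\}\le2n^3/M$.

Redefine $T_1$ to be $t-1$ on $\{Y^s=y^s\}$, and then put $T_2=T_1+\one\{Y^{t-1}=y^{t-1}\}$. Neither $D$ nor $I(X^{T_1}\to Y^{T_1})$ decreases, and $\EE[T_1]\ge1$ grows by at most $2Nn^3/M=o(1)$. So the lower bound on $D(1-r'/I)$ in \eqref{eq:final} persists with $(1-o(1))r'$ in place of $r'$. The second phase is now a single channel use after a single history, so the maximum may equally be taken outside the sum and the expectation. The limiting argument after \eqref{eq:final} is unchanged.

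\end{document}
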